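# THE PRICE OF EXPRESSIVE MIXING: TIGHT ERROR GROWTH OF FITTED SARSA WITH STATE-CONDITIONED MIXERS IN DEC-POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (n.d.) shows that, under full observability, the representational error of the Linear Mixing Function (LMF) does not accumulate under on-policy sarsa. That work then builds mixing functions with complete representational capacity. We show that these mixing functions lose the first property under partial observability, while LMF keeps it. We study finite-horizon evaluation of a fixed policy, with tabular parameters, action masks and exactly solved regressions. For two families of state-conditioned mixers, the error can be multiplied by a factor arbitrarily close to $2\gamma$ at every step, and no function class can do worse. The families include QMIX, QPLEX, and MUD-SmG and MUD-StG with the summed greedy value as baseline. For $\gamma>1/2$ and large horizon $H$, we also construct exactly representable tasks of polynomial size on which these mixers fail with at least $(2\gamma)^{2H}$ episodes. With probability at least $2/5$, their targets rank a worst initial joint action first. LMF finds the best one from polynomially many episodes. For QMIX, the action-values can even be linearly factorizable.

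## 1 INTRODUCTION

Value decomposition trains local Q functions through a mixing function. Its development has been driven by representational capacity. VDN (Sunehag et al., 2017) adds the local values, and QMIX (Rashid et al., 2020) mixes them monotonically. QPLEX (Wang et al., 2021b) and Mixing for Unbounded Difference (MUD; Anonymous, n.d.) can fit any payoff matrix under the Individual-Global-Max (IGM) constraint.

Anonymous (n.d., Section 3.2 and Appendix F) also makes an observation about sequential tasks. Even when LMF cannot represent the action-values, its on-policy sarsa targets are unbiased. A sequential task therefore reduces to single-step matrix games, where complete capacity is useful. The proof assumes full observability. In applications, however, the local Q functions read histories and the mixer reads the state. This raises two questions: (1) Does the error of LMF accumulate in that setting? (2) How fast can the error of the more expressive mixers accumulate?

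In Section 3, a short projection argument answers the first question negatively. In Section 4, we answer the second exactly for two families of mixers. Monotonicity and IGM can forbid an interval of values at one joint history. Regression then rounds the target to an end of that interval, which can double its error.

Our contributions concern fitted sarsa for a fixed policy, with exact regressions.

1. Each mixer in the two families attains, in the limit, the largest error growth possible for any function class (Theorem 4.2). The architecture is given in advance, and we choose only the task and the policy.
2. For $\gamma>1/2$, each such mixer can need exponentially more episodes than LMF on a task that it represents exactly (Theorem 4.3).

## 2 PRELIMINARY

### 2.1 Dec-POMDP

We consider finite Dec-POMDPs with steps $t=0,\dots,H$ and discount $\gamma\in(0,1]$. The Markov state $s$ includes $t$, and rewards have the form $r(s,\boldsymbol u)$. Agent $a$ observes a function of $s$. This observation determines its available actions, which are numbered from 0. Its history $\tau_a$ contains all its observations and earlier actions.

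Fix a decentralized policy $\pi$, and write
$$X_t=(s_t,\boldsymbol\tau_t,\boldsymbol u_t),\qquad G_t=\sum_{k\ge t}\gamma^{k-t}r_k,\qquad \mathcal Q_t=\mathbb E[G_t\mid X_t].$$
An *entry* is a value of $X_t$ with positive probability. A *table* is a function on entries, with norm $\|Q\|^2=\mathbb E\,Q(X_t)^2$.

### 2.2 Value Decomposition

Let $q_a=Q_a(\tau_a,\cdot)$ be the vector of local values over the available actions. Let $v_a$ be its maximum and $g_a$ its first maximizer. A *mixing function* is a family $\mathfrak F$ of maps $F(\boldsymbol q,\boldsymbol u)$, given for each choice of available action sets.

A table is *realizable* if it equals $F_s(\boldsymbol q,\boldsymbol u)$ for some choice of one $F_s\in\mathfrak F$ per state and one local vector per history. Let $\mathcal C_t$ be the closure of the realizable tables at step $t$.

**Fitted sarsa.** Put $Q_{H+1}=0$. For $t=H,\dots,0$, choose
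$$Q_t\in\arg\min_{Q\in\mathcal C_t}\|Q-Y_t\|,\qquad Y_t=\mathbb E[r_t+\gamma Q_{t+1}\mid X_t].\tag{1}$$
This is global minimization of the squared TD loss. Any sequence of minimizers is called a *run*. With $N$ independent episodes, (1) uses their empirical law.

**Errors.** The representational error is $\varepsilon_t=\operatorname{dist}(\mathcal Q_t,\mathcal C_t)$. The error of a run is $e_t=\|Q_t-\mathcal Q_t\|$.

## 3 ERROR ACCUMULATION OF LINEAR MIXING FUNCTION

### 3.1 No Accumulation under Partial Observability

For LMF, $\mathcal C_t$ is the linear space of sums $\sum_aQ_a(\tau_{a,t},u_{a,t})$. Let $\Pi_t$ be the orthogonal projection onto it.

**Proposition 3.1.** *For LMF, $Q_t=\Pi_tG_t$ under the true law and under any empirical law. In particular, $e_t=\varepsilon_t$ under the true law in every Dec-POMDP.*

The proofs for this section are in Appendix A.

### 3.2 Discussions

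**A history-dependent baseline also prevents accumulation.** The argument of Anonymous (n.d., Appendix F) extends as follows.

**Proposition 3.2.** *Suppose every $\mathcal C_t$ is closed under adding arbitrary functions of $(s_t,\boldsymbol\tau_t)$. Then $Y_t=\mathcal Q_t$ and $e_t=\varepsilon_t$ under the true law.*

**A bound for every class.** The usual triangle-inequality estimate provides the benchmark for our lower bounds. Put $\nu_t=\|\mathbb E[r_t+\gamma\mathcal Q_{t+1}\mid X_t]-\mathcal Q_t\|$, which vanishes under the true law.

**Lemma 3.3.** *For any nonempty closed classes $\mathcal C_t$, with norms and expectations taken in the training law,*
$$e_t\le\varepsilon_t+2\nu_t+2\gamma e_{t+1}.$$
*Hence, under the true law, if $\varepsilon_H=0$ and all $\varepsilon_t\le\varepsilon$, then*
$$e_t\le\varepsilon\sum_{j=0}^{H-1-t}(2\gamma)^j.\tag{2}$$

**Related works.** Wang et al. (2021a) prove that fitted Q-iteration can diverge with LMF and converges with the complete IGM class, when each observation reveals the state. For on-policy evaluation with state-conditioned mixers under partial observability, we find the opposite ordering. Appendix F discusses further work.

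## 4 ERROR ACCUMULATION OF EXPRESSIVE MIXING FUNCTIONS

### 4.1 The Worst Possible Growth Is Attained

Two agents suffice. We require monotonicity and IGM in the following weak form.

**(M)** Each $F\in\mathfrak F$ has a coordinatewise nondecreasing $\varphi_F$ such that $F(\boldsymbol q,\boldsymbol u)\le F(\boldsymbol q,\boldsymbol g)=\varphi_F(v_1,v_2)$.

For $\theta\in(0,1]$, call $\boldsymbol q$ *$\theta$-standard* if each $v_a\ge1$ and every non-greedy component of $q_a$ equals $v_a-\theta/2$.

**Definition 4.1.** Let $\mathfrak F$ satisfy (M).

1. It is *weighted* if, on any bounded set of inputs, every map $c+w_1q_1(u_1)+w_2q_2(u_2)$ with $c\in\mathbb R$ and $w_1,w_2>0$ agrees with a member of $\mathfrak F$.
2. It is *sum-complete* if the following holds for every $\theta$ and every $\theta$-standard $\boldsymbol q^0$. Given $D(\cdot)$ with $D(\boldsymbol g^0)=0$ and $D\ge\theta$ elsewhere, some $F\in\mathfrak F$ satisfies
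$$\varphi_F=v_1+v_2,\qquad F(\boldsymbol q^0,\cdot)=v_1^0+v_2^0-D,$$
and $F(\boldsymbol q,\cdot)\ge v_1+v_2-2\max D$ for all $\theta$-standard $\boldsymbol q$.

QMIX and the state-conditioned implementation of QPLEX are weighted. Among the mixers of Anonymous (n.d.), MUD (QPLEX), MUD-SmG and MUD-StG with baseline $V=v_1+v_2$ are sum-complete. They remain so if a state bias is added. Appendix B verifies these claims.

**Theorem 4.2.** *Let $\mathfrak F$ be weighted or sum-complete. Let $\gamma\in(0,1]$, $H\ge3$, $\varepsilon>0$ and $\eta\in(0,1)$. There are a two-agent Dec-POMDP, with at most three actions per agent, and a policy such that $\varepsilon_H=0$ and all $\varepsilon_t\le\varepsilon$, and every run under the true law satisfies*
$$e_t\ge(1-\eta)\,\varepsilon\sum_{j=0}^{H-1-t}(2\gamma)^j\qquad(2\le t\le H-1).$$

Thus (2) is sharp for each of these mixers, including its constant.

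The proof, in Appendices C–E, uses three joint histories $P,L,R$ that share a state. The history $P$ is rare. Data at other states force the alternative
$$Q(P)\le Q(L)\quad\text{or}\quad Q(P)\ge Q(R),$$
and the mixer can realize either option. We place the midpoint of the forbidden interval just below the target of $P$. Regression moves $Q(P)$ to the upper end. The preceding step inherits this error and rounds it again, across a longer interval.

### 4.2 Exact Representation Does Not Prevent the Growth

Sampling noise is amplified in the same way.

**Theorem 4.3.** *Let $\mathfrak F$ be weighted or sum-complete, and fix $\gamma\in(1/2,1]$. For every sufficiently large $H$, there are a two-agent Dec-POMDP, a policy and an integer $N\ge(2\gamma)^{2H}$ with the following properties.*

1. *The number of states and the reward magnitudes are polynomial in $H$. Step 0 is a fully observable $3\times3$ matrix game.*
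2. *$\varepsilon_t=0$ for all $t$. If $\mathfrak F$ is weighted, every table $\mathcal Q_t$ is also linearly factorizable.*
3. *With probability at least $2/5$ over $N$ episodes, in every run with $\mathfrak F$, every maximizer of $Y_0$ minimizes $\mathcal Q_0$. Its value is $1/2$ below the maximum of $\mathcal Q_0$.*
4. *For any number of episodes above a polynomial in $H$, the greedy action of LMF at step 0 maximizes $\mathcal Q_0$ with probability at least $0.99$.*

A mixer that can fit every payoff matrix has $Q_0=Y_0$, so it selects a worst joint action. The reduction to matrix games fails because it delivers the wrong matrix. The failure also lies beyond the reach of gradient shaping as a means of finding better minima, since every regression in (1) is already solved globally.

The exponent is tight for these tasks. Indeed, $(2\gamma)^{2H}\operatorname{poly}(H)$ episodes suffice for $Y_0$ to identify the best joint action (Appendix E.2).

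## 5 CONCLUSIONS

Under partial observability, fitted sarsa with LMF does not accumulate error. With weighted or sum-complete mixers, it can accumulate error as fast as with any function class. An unrestricted baseline that reads both the state and the joint history removes the accumulation.

These are worst-case results, and the polynomials in Theorem 4.3 have high degree. We do not analyze gradient dynamics or changing policies. Definition 4.1 excludes the MUD variant whose greedy joint value depends on the state alone. It also excludes implementations that enforce IGM only through a penalty.

## REFERENCES

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review, n.d.

A. Baisero, R. Bhati, S. Liu, A. Pillai, and C. Amato. Fixing incomplete value function decomposition for multi-agent reinforcement learning. arXiv:2505.10484, 2025.

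G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

T. Hu, Y. Cui, R. Tang, B. Luo, and K. Li. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. *AAAI*, 2026.

E. Marchesini, A. Baisero, R. Bhati, and C. Amato. On stateful value factorization in multi-agent reinforcement learning. arXiv:2408.15381, 2024.

J. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

T. Rashid et al. Monotonic value function factorisation for deep multi-agent reinforcement learning. *JMLR*, 21, 2020.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

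J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021a.

J. Wang, Z. Ren, T. Liu, Y. Yu, and C. Zhang. QPLEX: Duplex dueling multi-agent Q-learning. *ICLR*, 2021b.

R. Wang, Y. Wu, R. Salakhutdinov, and S. Kakade. Instabilities of offline RL with pre-trained neural representation. *ICML*, 2021c.

## A PROOFS FOR SECTION 3

*Proof of Proposition 3.1.* The history $\tau_{a,t+1}$ determines $(\tau_{a,t},u_{a,t})$. Hence $\mathcal C_t\subset\mathcal C_{t+1}$ as spaces of random variables, and $\Pi_t\Pi_{t+1}=\Pi_t$. By backward induction,
$$Q_t=\Pi_t(r_t+\gamma\Pi_{t+1}G_{t+1})=\Pi_tG_t.$$
Under the true law, $\Pi_tG_t=\Pi_t\mathcal Q_t$. □

*Proof of Proposition 3.2.* We have $Y_H=\mathcal Q_H$. Suppose $Y_{t+1}=\mathcal Q_{t+1}$. Optimality of the baseline gives $\mathbb E[Q_{t+1}-\mathcal Q_{t+1}\mid s_{t+1},\boldsymbol\tau_{t+1}]=0$. Given $(s_{t+1},\boldsymbol\tau_{t+1})$, the action $\boldsymbol u_{t+1}$ is independent of $X_t$. Hence $Y_t=\mathcal Q_t$, and (1) gives $e_t=\varepsilon_t$. □

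*Proof of Lemma 3.3.* Conditional expectation is a contraction, so $d:=\|Y_t-\mathcal Q_t\|\le\nu_t+\gamma e_{t+1}$. Minimality gives $\|Q_t-Y_t\|\le\varepsilon_t+d$. Therefore $e_t\le\varepsilon_t+2d$. □

## B THE MIXING FUNCTIONS COVERED

QMIX is a nondecreasing function of $(q_1(u_1),q_2(u_2))$, so it satisfies (M). A large hidden bias makes its ELU or ReLU units affine on any bounded set. Thus it is weighted.

Write $\Delta_a=v_a-q_a(u_a)$. State-conditioned QPLEX is $c+\sum_aw_a(v_a-\lambda_a(\boldsymbol u)\Delta_a)$ with $w_a,\lambda_a>0$ (Marchesini et al., 2024, Eqs. 11–12). It satisfies (M), and taking $\lambda_a=1$ shows that it is weighted.

The three MUD mixers subtract a nonnegative *deficit* from $v_1+v_2$. The deficit vanishes at $\boldsymbol g$, so (M) holds. Stopping gradients does not change the function class. Put $\Delta=\Delta_1+\Delta_2$ and $b=\|h(\boldsymbol u)-h(\boldsymbol g)\|_2$; a scalar $h$ suffices. On standard inputs, $\Delta\in\{\theta/2,\theta\}$ away from $\boldsymbol g$. A superscript 0 denotes evaluation at $\boldsymbol q^0$.

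* **MUD (QPLEX).** The deficit is $\sum_aw_a(\boldsymbol u)\Delta_a$. Take $w_a=D/\Delta^0$ away from $\boldsymbol g^0$, and $w_a=1$ there.
* **MUD-StG.** The deficit is $\Delta+b$. Take $h=D-\Delta^0\in[0,\max D]$.
* **MUD-SmG.** Local values are positive, and the deficit is $e^{-b}B+b$, where $B=\frac12\sum_a\Delta_a/v_a$. On standard inputs $B\le\theta/2$. By continuity, some $h(\boldsymbol u)\in[0,D(\boldsymbol u)]$ solves $e^{-h}B^0+h=D(\boldsymbol u)$.

In each case the deficit equals $D$ at $\boldsymbol q^0$ and is at most $2\max D$ at every standard input.

## C FORCING A FORBIDDEN INTERVAL

**A normalization.** In the sum-complete case, the restriction $v_a\ge1$ can be relaxed to any lower bound fixed in advance. Add a constant $\Lambda$ to every reward, and subtract $\Lambda_t=\sum_{k=t}^H\gamma^{k-t}\Lambda$ from every table at step $t$. This turns a run into a run for the original rewards with translated classes. After relabeling $v_a$ as $v_a-\Lambda_t/2$, (M) still holds and sum-completeness applies whenever $v_a\ge1-\Lambda/2$. In the notation below, all greedy values needed in Appendices C–E are at least $-O((1+\sigma_2)/(\gamma\delta^{20}))$. We fix $\Lambda$ accordingly and suppress it.

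Let $1/\delta\ge1000$ be an integer and let $\sigma>0$. A *gadget of scale $\sigma$* is a one-step regression problem of the following form.

* Each agent has finitely many *types*, which play the role of histories. The *persistent* types 0 and 1 have one action. The other types are *auxiliary*. Each type has a fixed action distribution.
* A *main state* contains the type pairs $P=(0,0)$, $L=(1,0)$ and $R=(0,1)$.
* Each *side state* contains one or two type pairs, called *anchors*, with common action sets. Anchor $x$ has targets $\sigma y(x,\boldsymbol u)$.

For a table $Q$, put $\tilde Q=Q/\sigma$ and $\ell_x=\mathbb E_{\boldsymbol u}(\tilde Q(x,\boldsymbol u)-y(x,\boldsymbol u))^2$.

**Lemma C.1.** *Every weighted or sum-complete $\mathfrak F$ has a gadget of scale $\sigma$, with at most $2/\delta$ anchors, such that:*

* **(G1)** *Some realizable table has all $\ell_x=0$, and $\tilde Q$ equals $(0,2\delta,1)$ on $(P,L,R)$.*
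* **(G2)** *If $|y_L-2\delta|\le\delta$ and $|y_R-1|\le\delta$, some realizable table has all $\ell_x\le\delta^{19}$, and $\tilde Q$ equals $(y_R+2\delta,y_L,y_R)$ on $(P,L,R)$.*
* **(G3)** *Every limit of realizable tables with all $\ell_x<\delta^2/16$ satisfies $Q(P)\le Q(L)$ or $Q(P)\ge Q(R)$.*

The tables that meet the loss condition in (G3) but violate its conclusion form an open set. It therefore suffices to prove (G3) for realizable tables. All values below are in units of $\sigma$.

### C.1 Weighted Mixing Functions

*Proof.* Let $K=1/\delta$. Agent 1 has types 0 and 1. Agent 2 has types $j_0,\dots,j_K$, where $j_0=0$ and $j_K=1$ are the persistent ones. Every type has one action. For $1\le i\le K$, side state $i$ contains $(1,j_{i-1})$ with target $(i+1)\delta$ and $(0,j_i)$ with target $i\delta$.

(G1) Use the plain sum, with $v_1(0)=0$, $v_1(1)=2\delta$ and $v_2(j_i)=i\delta$.

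(G2) Take $v_1(0)=0$, $v_1(1)=-1$ and $v_2(j_i)=-i$. In side state $i$, use $3i\delta+\delta v_1+2\delta v_2$, which fits both anchors exactly. In the main state, use
$$(y_R+2\delta)+(y_R+2\delta-y_L)v_1+2\delta^2v_2.$$

(G3) If $v_1(0)\le v_1(1)$, then (M) gives $Q(P)\le Q(L)$. Suppose $v_1(0)>v_1(1)$. In side state $i$, the loss condition gives $Q(1,j_{i-1})>Q(0,j_i)$. By (M), this forces $v_2(j_{i-1})>v_2(j_i)$. Hence $v_2(0)>v_2(1)$, and so $Q(P)\ge Q(R)$. □

### C.2 Sum-Complete Mixing Functions

*Proof.* Agent 1 has auxiliary types $A,A'$, and agent 2 has auxiliary types $B,B'$. Each has two actions and plays action 1 with probability $\zeta=\delta^{20}$. Call a type *flipped* if its greedy action is 1. The side states are as follows.

| State | Anchors, with targets at action $(0,0)$ | Action with target $-2/\zeta$ |
|---|---|---|
| 1 | $(1,B'):2\delta$ and $(0,B):\delta$ | none |
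| 2 | $(0,B):\delta$ and $(0,B'):0$ | none |
| 3 | $(A',0):2\delta$ and $(A,1):\delta$ | none |
| 4 | $(A,1):\delta$ and $(A',1):0$ | none |
| 5 | $(0,B):\delta$ | $(0,1)$ |
| 6 | $(A,1):\delta$ | $(1,0)$ |
| 7 | $(A',B'):0$ | $(1,1)$ |

The remaining targets are defined below. We use standard local vectors, with $\theta=\min(1,\sigma)$ in the original units, and the following greedy values.

| | $v_1$ on $(0,1,A,A')$ | $v_2$ on $(0,1,B,B')$ | Flipped type |
|---|---|---|---|
| (G1) | $(0,\ 2\delta,\ \delta-1,\ 3)$ | $(0,\ 1,\ \delta,\ 0)$ | $A'$ |
| (G2) | $(0,\ y_L-y_R-2\delta,\ \delta-y_R,\ -y_R)$ | $(y_R+2\delta,\ y_R,\ \delta,\ 3)$ | $B'$ |

In both rows, $v_1+v_2$ has the required values on $P,L,R$. It equals the target of action $(0,0)$ at every anchor without the flipped type. At an anchor with the flipped type, it exceeds that target by an amount in $[1,4]$. Each state contains at most one such anchor.

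In each state, apply sum-completeness at that anchor, or at any anchor if there is none. Choose $D$ to match its listed targets, and put $D=1$ at its other non-greedy actions. This is possible because the penalized actions are never greedy. All listed targets are now matched.

Every unlisted value lies in $[-8,4]$. In states 1–4 this follows from $0\le v_1+v_2\le4$ and $\max D\le4$. In state 7 it follows from the choice of $D$.

Define the unlisted targets to be the values of the first table. Then (G1) holds. Unlisted actions have probability at most $2\zeta$, so the second table has $\ell_x\le288\zeta\le\delta^{19}$. This proves (G2).

For (G3), action $(0,0)$ has probability at least $1/4$, so its error is below $\delta/2$. A penalized action has probability at least $\zeta^2$, so its fitted value is below $-1/\zeta$. By (M), it is not greedy. Thus $A$ and $B$ are unflipped, and so is at least one of $A',B'$.

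If $B'$ is unflipped, action $(0,0)$ is greedy at all anchors of states 1 and 2. State 2 gives $v_2(B)>v_2(B')$. State 1 then gives $v_1(1)>v_1(0)$, so $Q(P)\le Q(L)$.

If $A'$ is unflipped, state 4 similarly gives $v_1(A)>v_1(A')$. State 3 then gives $v_2(0)>v_2(1)$, so $Q(P)\ge Q(R)$. □

## D CHAINING THE GADGETS

### D.1 The Task

Let $\delta\le1/(1000H)$ with $1/\delta$ an integer. Fix $\sigma_2\ge\dots\ge\sigma_{H-1}>0$ and $\alpha\in[0,\sigma_{H-1}]$, and put $\sigma_1=\gamma\sigma_2$. For $2\le k\le H-1$, take a gadget of scale $\sigma_k$, using Appendix C.1 if $\mathfrak F$ is weighted. The gadgets share their persistent types and have disjoint auxiliary types.

A *case* is $P$, $L$, $R$ or an anchor of one of the gadgets. Unspecified rewards are zero.

**Step 0.** Each agent plays $0$, $1$ or *stop*, with probabilities $\delta^8$, $1/2$ and $1/2-\delta^8$. If either agent stops, the process becomes idle until step $H$. Otherwise a case is drawn uniformly among those in which exactly the agents that played 0 have type 0. In particular, $(0,0)$ always leads to $P$.

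**Step 1.** The state is the case, and each agent observes its own type.

**Main cases.** The cases $P,L,R$ enter a common main state at step 2. From the main state at step $t$, the process moves to a payout state with probability $\delta$. Otherwise it moves to the main state at step $t+1$. At step $H$, the main state is replaced by one of two equally likely *coin states*, with rewards $\pm1$.

At the payout, both agents announce their types through their actions. The three possible rewards are chosen so that
$$\mathcal Q_t(P)=\alpha,\qquad\mathcal Q_t(L)=2\delta\sigma_t,\qquad\mathcal Q_t(R)=\sigma_t\qquad(2\le t\le H-1).\tag{3}$$

**Anchors.** An anchor $x$ of gadget $k$ occupies private *waiting states* at steps $1,\dots,k-1$. There, auxiliary types have two actions and always play 0, while persistent types have one action.

At step $k$ the process enters the anchor's side state, and the agents act as in the gadget. It then enters a payout state that records the side state and the joint action $\boldsymbol u$. If the side state has two anchors, an agent whose type distinguishes them announces which one occurred. The reward is $\sigma_ky(x,\boldsymbol u)/\gamma$. Waiting rewards are chosen so that the action-value at waiting step $t$ is $\sigma_ty(x,(0,0))$.

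**Observations.** Payout, coin and idle states are observed by both agents. A payout is followed by idle states. In all other states from step 2 on, an agent observes only its number of available actions. Thus, before payout, two entries at the same step share an agent's history exactly when they share its type.

Finally, choose the rewards at step 0 so that
$$\mathcal Q_0(\boldsymbol u)=-\tfrac14\,\#\{a:u_a\ne\text{stop}\}.\tag{4}$$

There are at most $2H/\delta\le\delta^{-2}/500$ cases, and $(1-\delta)^H\ge0.999$. Consequently, at each step $2\le t\le H-1$:

* the entry $P$ has probability $\delta^{16}(1-\delta)^{t-2}$;
* $L$, $R$ and each anchor of gadget $t$ have probability at least $\delta^{10}$.

**Lemma D.1.** *Suppose the training law gives every possible episode positive weight.*

1. *Every run has $Q_t=\mathcal Q_t$ at payout, coin and idle entries.*
2. *The tables constructed for (G1) and (G2) extend to members of $\mathcal C_t$ that are exact at those entries and take any prescribed values at the waiting entries.*
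3. *$\mathcal Q_0\in\mathcal C_0$, and $\mathcal C_1$ contains every table whose values on $P,L,R$ are at most $60\sigma_2$ in magnitude.*

*Proof.* A publicly observed state shares no local history with any other state, so its regression is a separate problem. Both families can approximate every additive function of the joint action. This covers (4). By backward induction it also covers part 1. Indeed, each reward there is constant, depends on one announcement, or is specified only at $(0,0),(1,0),(0,1)$.

For part 2, each waiting entry has its own state. A weighted mixer fits it with the constant $c$. In Appendix C.2, each waiting entry contains an auxiliary type of a later gadget. Flip all such types and give them large greedy values. The played action is then non-greedy, and sum-completeness assigns it the prescribed value.

At step 1, a table $T$ is matched on $P,L,R$ by the sum with $v_1(0)=0$, $v_1(1)=T(L)-T(P)$, $v_2(0)=T(P)$ and $v_2(1)=T(R)$. All other entries are waiting entries. □

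### D.2 Amplification

Put $\kappa=1-14\delta$.

**Lemma D.2.** *Suppose $\sigma_{t-1}=2\kappa(\rho+\gamma\sigma_t)$ for $3\le t\le H-1$, with a constant $\rho\ge0$. Suppose also that the training law satisfies the following conditions.*

* *(i) Each episode has weight within a factor 2 of its probability.*
* *(ii) For $x\in\{L,R\}$ and $2\le t\le H-1$, the mean of $\gamma\mathcal Q_{t+1}$ given $x$ at step $t$ is within $\delta^2\sigma_t$ of $\mathcal Q_t(x)$.*
* *(iii) For $2\le t\le H-2$, $Y_t(P)=\rho+c_tQ_{t+1}(P)$ with $\gamma(1-2\delta)\le c_t\le\gamma$.*
* *(iv) $Y_{H-1}(P)/\sigma_{H-1}\in[\frac12+5\delta,\,30]$.*

*Then every run satisfies, for $2\le t\le H-1$ and $x\in\{L,R\}$,*
$$1-2\delta\le Q_t(P)/\sigma_t\le59,\qquad|Q_t(x)-\mathcal Q_t(x)|\le2(H-t)\delta^2\sigma_t.\tag{5}$$

*Proof.* We use backward induction. Write $y_x=Y_t(x)/\sigma_t$ for $x\in\{P,L,R\}$.

*The targets.* We first check that $y_P\in[\frac12+5\delta,30]$. At step $H-1$ this is (iv). At earlier steps, (iii) and (5) give
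$$\tfrac12+5\delta\le\frac{1-4\delta}{2\kappa}\le y_P\le\frac{59}{2\kappa}\le30.$$
Next, (ii), Lemma D.1, (5) and $\sigma_{t+1}\le\sigma_t$ give
$$|y_L-2\delta|,\ |y_R-1|\le(2(H-t)-1)\delta^2\le\delta.\tag{6}$$
The anchors of gadget $t$ have exactly their gadget targets, because payouts are fitted exactly.

*A competitor.* Let $\hat p\in[\delta^{16}/4,2\delta^{16}]$ be the weight of $P$, and put $\xi^+=y_R+2\delta\in[1+\delta,1+3\delta]$. Extend the table of (G2) so that it matches $Y_t$ outside the gadget. Comparing $Q_t$ with this table gives
$$\|Q_t-Y_t\|^2/\sigma_t^2\le\hat p(\xi^+-y_P)^2+2\delta^{19}\le2000\delta^{16}.\tag{7}$$

*The frequent entries.* By (i) and (7), every anchor has $\ell_x\le4000\delta^6\le\delta^4<\delta^2/16$. Likewise, $Q_t(L)/\sigma_t$ and $Q_t(R)/\sigma_t$ are within $\delta^2$ of $y_L$ and $y_R$. Together with (6), this proves the second part of (5).

*Rounding.* Put $\xi=Q_t(P)/\sigma_t$. By (G3), either $\xi\le4\delta$ or $\xi\ge1-2\delta$. Inequality (7) also gives $(\xi-y_P)^2\le(\xi^+-y_P)^2+8\delta^3$, so
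$$|\xi-y_P|\le|\xi^+-y_P|+\delta.\tag{8}$$
Suppose $\xi\le4\delta$. If $y_P\ge\xi^+$, then (8) gives $\xi^+\le5\delta$, which is false. If $y_P<\xi^+$, it gives $2y_P\le1+8\delta$, which is also false. Hence $\xi\ge1-2\delta$. Finally, (8) gives $\xi\le\max(\xi^+,2y_P-\xi^+)+\delta\le59$. □

## E PROOFS FOR SECTION 4

### E.1 Proof of Theorem 4.2

Put $\alpha=\varepsilon/\delta^8$, $\rho=\alpha(1-\gamma(1-\delta))$ and $\sigma_{H-1}=2\kappa\alpha$. Define the other scales by the recursion in Lemma D.2. They are ordered as required, because the recursion is an increasing map and $\rho+\gamma\sigma_{H-1}\ge\alpha$.

For $2\le t\le H-1$, (G1) and Lemma D.1 give a member of $\mathcal C_t$ that differs from $\mathcal Q_t$ only at $P$, by $\alpha$. Thus $\varepsilon_t\le\delta^8\alpha=\varepsilon$. At the other steps $\varepsilon_t=0$.

Conditions (i) and (ii) hold under the true law. By (3),
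$$Y_t(P)=\alpha+\gamma(1-\delta)(Q_{t+1}(P)-\alpha)\qquad(t\le H-2),$$
which is (iii). Condition (iv) holds because $Y_{H-1}(P)/\sigma_{H-1}=1/(2\kappa)$. Lemma D.2 therefore gives
$$e_t\ge\varepsilon(1-\delta)^{H/2}\big((1-2\delta)\sigma_t/\alpha-1\big).$$
As $\delta\to0$, the quantity $\sigma_t/\alpha-1$ tends to $b_t$, where $b_{H-1}=1$ and $b_{t-1}=1+2\gamma b_t$. Hence $b_t=\sum_{j=0}^{H-1-t}(2\gamma)^j$. A sufficiently small $\delta$ proves the theorem. □

### E.2 Proof of Theorem 4.3

Take $\delta=1/(1000H)$, $\alpha=\rho=0$, $\sigma_2=\gamma^{-2}$ and $\sigma_t=\sigma_{t-1}/(2\kappa\gamma)$ for $t\ge3$. For large $H$ we have $2\kappa\gamma>1$. Since $\kappa^H\ge0.98$, the smallest scale $\sigma=\sigma_{H-1}$ is $\Theta((2\gamma)^{-H})$. Put
$$N=\left\lceil\frac{\gamma^2}{100\,\delta^{16}\sigma^2}\right\rceil,$$
which exceeds $(2\gamma)^{2H}$ for large $H$.

**Parts 1 and 2.** The construction has polynomially many states, and its rewards are $O(\delta^{-20})$. Exact representability follows from (G1) and Lemma D.1.

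For the gadget of Appendix C.1, every entry at steps $1,\dots,H-1$ before payout has action-value $\sigma_t(v_1+v_2)$, with the type values from (G1). At the remaining entries, the state is public and the action-value is additive in the actions. Thus $\mathcal Q_t$ is linearly factorizable.

**Part 3.** There are polynomially many possible episodes, each of inverse-polynomial probability, while $N$ is exponential. By Chernoff bounds, the following hold with probability $1-o(1)$:

* condition (i) is satisfied;
* at each main state, a fraction at least $1-2\delta$ of the $P$ episodes avoids the payout;
* the number $n$ of $P$ episodes in the main state at step $H-1$ lies between $0.99\,\delta^{16}N$ and $1.01\,\delta^{16}N$.

The payout for $P$ is zero, so the second item gives (iii).

For (ii), condition on which episodes visit $x$ at step $t$. Their values of $\gamma\mathcal Q_{t+1}/\sigma_t$ are independent and have the correct mean. They are bounded by $\max(2/\delta,1/\sigma)=1/\sigma$ for large $H$. When there are at least $\delta^{10}N/2$ visits, their average has variance at most $800\delta^6$. Chebyshev's inequality and a union bound show that (ii) fails with probability at most $1600H\delta^2+o(1)=o(1)$.

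Given $n$, the quantity $Y_{H-1}(P)/\sigma$ is an average of $n$ independent symmetric variables. Each is zero with probability $\delta$ and $\pm\gamma/\sigma$ otherwise. The standard deviation of the average lies in $[9,11]$. By the Berry–Esseen theorem, (iv) holds with probability at least
$$\Phi(30/11)-\Phi(0.51/9)-o(1)\ge0.47-o(1),$$
where $\Phi$ is the standard normal distribution function.

For large $H$, all four conditions thus hold with probability at least $2/5$. On this event $Q_2(P)\ge(1-2\delta)/\gamma^2$, and Lemma D.1 gives $Q_1(P)=\gamma Q_2(P)$. Hence
$$Y_0(0,0)=-\tfrac12+\gamma^2Q_2(P)>0.$$
A joint action containing *stop* has its exact target, which is at most 0. Every maximizer of $Y_0$ therefore contains no *stop*. By (4), its action-value is the minimum $-1/2$, whereas the maximum is 0.

**Part 4.** Let $\bar G(\boldsymbol u)$ be the empirical mean return after initial action $\boldsymbol u$. Returns are polynomially bounded, and each $\boldsymbol u$ has probability at least $\delta^{16}$. By Hoeffding's inequality, polynomially many episodes ensure two things with probability at least $0.99$. Each $\boldsymbol u$ has frequency at least $\delta^{16}/2$, and $|\bar G-\mathcal Q_0|\le\delta^8/16$ everywhere.

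By Proposition 3.1, LMF returns $Q_0=\Pi_0\bar G$. Since $\mathcal Q_0$ is additive, $\|Q_0-\mathcal Q_0\|\le\delta^8/16$ in the empirical norm. Every entry thus has error at most $\sqrt2/16<1/8$. The action gap in (4) is $1/4$, so the greedy action is correct. □

**Tightness of the exponent.** These tasks have polynomially many entries and polynomially bounded values. Conditioning on the visit counts gives $\mathbb E\nu_t^2\le\operatorname{poly}(H)/N'$ for $N'$ episodes. Lemma 3.3 then bounds the expected empirical norm of $Y_0-\mathcal Q_0$ by $\operatorname{poly}(H)(2\gamma)^H/\sqrt{N'}$. Markov's inequality and the argument of part 4 show that $N'=(2\gamma)^{2H}\operatorname{poly}(H)$ episodes identify the best joint action with probability at least $0.99$.

## F RELATED WORKS

### F.1 Error Amplification

Gordon (1995) relates the stability of fitted value iteration to non-expansive approximators. Tsitsiklis and Van Roy (1997) prove that on-policy linear TD is stable, and they design a nonlinear approximator for which it diverges. Wang et al. (2021c) and Perdomo et al. (2022) study geometric error amplification for linear classes with off-policy data. In our lower bounds, the data are on-policy and the function class is an existing architecture. Proposition 3.1 is an application of the classical law of iterated projections.

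### F.2 Value Decomposition

Our fitted model follows Wang et al. (2021a). The question of accumulation under sarsa, and the MUD mixers, come from Anonymous (n.d.).

Marchesini et al. (2024) show that state-conditioned QMIX and QPLEX preserve IGM after the state is averaged out. They also show that this form of QPLEX cannot represent every history-dependent IGM function. Theorem 4.3 exhibits a failure even when the action-values are representable. Baisero et al. (2025) propose mixers with a history-state baseline, and Proposition 3.2 gives a further reason to use one.

Tao et al. (2026) and Hu et al. (2026) analyze the stable points of value-factorization dynamics. The obstruction proved here occurs with a fixed policy and globally solved regressions, and it arises only through bootstrapping.
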